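\documentclass{article}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\begin{document}

\title{The BIC is the minimal universal penalty for estimating the architecture of multilayer perceptrons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the selection of the depth, widths and connections of a multilayer perceptron (MLP) with bounded weights. Existing consistency proofs for the Bayesian information criterion (BIC) rest on an analysis of the singularities of the oversized models. We show that this analysis can be avoided. For any finite list of models whose log-densities are Lipschitz in the parameter, under a fourth moment condition, the BIC is strongly consistent at almost every true parameter where the Fisher information of the true model is invertible. The competing models may be arbitrarily singular. This covers networks of any depth with any Lipschitz transfer function, ReLU included. Conversely, a penalty that falls below the BIC by an unbounded amount, however slowly, overfits for some perceptron. Hence $\frac12\log n$ per parameter is, up to a bounded term, the smallest penalty that is strongly consistent for all Lipschitz models.
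\end{abstract}

\section{Introduction}
The BIC \cite{Schwarz} is commonly used to choose between neural networks, although its derivation does not apply to them: a network with redundant units has a singular Fisher information. Fukumizu \cite{Fukumizu} showed that with unbounded weights the log-likelihood ratio can be as large as the penalty in order of magnitude. For bounded weights, Rynkiewicz \cite{Ryn} sketched a proof that the likelihood ratio is tight, using the methods of Liu and Shao \cite{Shao} and Gassiat \cite{Gassiat}. He assumed one hidden layer, a three times differentiable transfer function, weak identifiability, and linear independence of first and second derivatives.

Other consistency proofs also describe the oversized model near the true distribution. This has been done for mixtures \cite{Keribin,GvH}, for one layer of ReLU units \cite{Ryn2}, for regressions with a local linear representation \cite{Mendes} and, by resolution of singularities, for analytic models \cite{Watanabe,Drton}. We know of no such description for deep networks with a general transfer function. The arguments that avoid it need heavier penalties. For Lipschitz mixtures, Nguyen and Nguyen \cite{Nguyen} obtain weak consistency when the penalty divided by $\log n$ tends to infinity. Coding inequalities \cite{GB} also require more than the BIC, a limitation discussed in \cite{GvH}. Finally, selection by marginal likelihood is consistent for almost every parameter, by a martingale argument going back to Doob \cite{Doob,BRY}. That result does not transfer directly to the BIC, which does not approximate the marginal likelihood of a singular model.

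We prove that the unmodified BIC is strongly consistent for all Lipschitz models, at almost every regular true parameter (Theorem \ref{main}). We also prove that this fails if an unbounded sequence is subtracted from the penalty (Theorem \ref{min}). So Schwarz's penalty, which was derived from a Laplace approximation in regular models, is characterized by consistency alone once singular models are allowed. As an application, the BIC recovers the depth and all the widths of almost every tanh network.

Since the penalty is exactly critical, the proof can lose only constant factors. We average over the true parameter, as Doob does, and bound the maximum likelihood by an integral of Shtarkov's type \cite{Shtarkov}. This gives the right constant, but only a bounded probability of error for each dyadic block of sample sizes. The key observation is that a given parameter of the larger model is dangerous during a bounded number of blocks only, so the error probabilities sum to a multiple of the volume of the parameter set. We also need an almost sure Laplace bound with bounded error for a merely Lipschitz likelihood, which we deduce from a square function estimate of Dorronsoro's type \cite{Dorronsoro}.

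\section{The model}
\subsection{Architectures and loss of identifiability}\label{arch}
An architecture $m$ is a finite directed acyclic graph with input $x\in\mathbb R^d$. Each hidden unit returns $\phi(b+w^Tv)$, where $v$ collects the values of its parents and $\phi$ is Lipschitz. The output $F_\theta(x)$ is an affine function of the parents of the last unit. Weights may be shared or fixed, and the free ones form a vector $\theta$ in a compact set $\Theta_m\subset\mathbb R^{p_m}$. By induction on the units,
\begin{equation}\label{lipF}
|F_\theta(x)|\le C(1+|x|),\qquad |F_\theta(x)-F_{\theta'}(x)|\le C(1+|x|)\,|\theta-\theta'|.
\end{equation}
An oversized network can realize the true function by silencing, duplicating or cancelling units, and in other ways that depend on $\phi$. We shall not need to know them.

For $\phi(u)=\max(u,0)$, the number of free parameters is the number of weights and biases minus the number of hidden units. Indeed, by homogeneity, a network with parameters in $[-B,B]$ is equivalent to one in which each hidden unit also has an incoming parameter equal to $\pm B$. These networks form finitely many faces of the cube, of the stated dimension $p_m$. We take for $\Theta_m$ a union of disjoint copies of these faces in $\mathbb R^{p_m}$, and (\ref{lipF}) still holds.

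\subsection{Likelihood of the model}\label{lik}
We work with a general finite list of models. Model $m$ is a family of positive densities $f_\theta$ with respect to a measure $\mu$ common to all models, indexed by a compact set $\Theta_m\subset\mathbb R^{p_m}$. The models need not be nested. Under $P_\theta$ the observations $Z_1,Z_2,\dots$ are i.i.d.\ with density $f_\theta$. We write
\[
\ell_\theta=\log f_\theta,\qquad l_n(\theta)=\sum_{i=1}^n\ell_\theta(Z_i),\qquad L_n=e^{l_n},\qquad \hat l_n(m)=\max_{\Theta_m}l_n,
\]
and $h(\theta,\theta')=\|\sqrt{f_\theta}-\sqrt{f_{\theta'}}\|_{L^2(\mu)}$. The main example is $Z=(X,Y)$ with $Y=F_\theta(X)+\varepsilon$, where $\varepsilon\sim{\cal N}(0,\sigma^2)$ is independent of $X$. The law of $X$ is included in $\mu$ and need not be known.

We call $\theta^0\in\Theta_m$ \emph{regular} if it is an interior point of $\Theta_m$ and
\[
\liminf_{\theta\to\theta^0,\ \theta\in\Theta_m}\ h(\theta,\theta^0)/|\theta-\theta^0|>0 .
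\]
By Fatou's lemma, this inequality holds if $\ell_\theta(z)$ is differentiable at $\theta^0$ for almost every $z$ and the Fisher information is invertible. In regression, this amounts to the linear independence of the functions $\partial F_{\theta^0}/\partial\theta_i$. Regularity concerns the true network in its own architecture only.

\section{Identification of the architecture}
The BIC estimator $\hat m_n$ maximizes
\[
T_n(m)=\hat l_n(m)-\frac{p_m}{2}\log n .
\]
We make two assumptions.
\begin{description}
\item[H-1:] There is a function $M$ such that $|\ell_\theta(z)-\ell_{\theta'}(z)|\le M(z)|\theta-\theta'|$ whenever $\theta$ and $\theta'$ belong to the same model.
\item[H-2:] $\max_m\sup_{\theta\in\Theta_m}E_\theta M(Z)^4<\infty$.
\end{description}

\begin{theorem}\label{main}
Assume H-1 and H-2, and fix a model $m^0$, of dimension $p^0$. For Lebesgue-almost every regular $\theta^0\in\Theta_{m^0}$, no model of dimension less than $p^0$ contains $f_{\theta^0}$, and $P_{\theta^0}$-almost surely:
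\begin{itemize}
\item[(i)] if $m$ does not contain $f_{\theta^0}$, then $\limsup_n\,(\hat l_n(m)-\hat l_n(m^0))/n<0$;
\item[(ii)] if $p_m>p^0$, then $T_n(m)-T_n(m^0)\to-\infty$.
\end{itemize}
Hence, for all large $n$, $\hat m_n$ has minimal dimension among the models that contain the true density. In particular $\hat m_n=m^0$ for all large $n$ if no other model of dimension $p^0$ contains it.
\end{theorem}

\paragraph*{Remark}
By (\ref{lipF}), MLP regression satisfies H-1 with $M=C(1+|x|+|y|)^2$, so H-2 holds if $E|X|^8<\infty$. If $F_\theta$ is uniformly bounded, as it is for layered networks with bounded $\phi$, we can take $M=C(1+|y|)^2(1+|x|)$, and $E|X|^4<\infty$ is enough. In both cases $\sigma$ may be an additional parameter in a compact subset of $(0,\infty)$. For classification with softmax outputs, $M=C(1+|x|)$ and four moments suffice. For ReLU networks, regularity says that rescaling units is the only infinitesimal symmetry; see \cite{GLR,Grillo} for architectures in which this holds on a set of positive measure.

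\subsection{Preliminary bounds}
Since $|\sqrt{f_\theta}-\sqrt{f_{\theta'}}|\le\frac12\max(\sqrt{f_\theta},\sqrt{f_{\theta'}})|\ell_\theta-\ell_{\theta'}|$, we have $h(\theta,\theta')\le C|\theta-\theta'|$ within each model.

Let $A_k$ be the set of $u$ such that the closed ball $B(u,2/k)$ lies in $\Theta_{m^0}$ and $h(u,v)\ge|u-v|/k$ for all $v\in B(u,1/k)$. These compact sets cover the regular parameters. Cut $A_k$ into compact pieces of diameter at most $1/k$. It is then enough to treat almost every $\theta^0$ in a compact set $A$ of positive measure $|A|$, whose convex hull is interior to $\Theta_{m^0}$, and such that for some $a>0$
\begin{equation}\label{bilip}
h(u,v)\ge a|u-v|\qquad(u,v\in A).
\end{equation}
If $p^0=0$, then $A$ is a point of mass one and Section \ref{marg} is trivial. We write $P,E,\ell_0$ for $P_{\theta^0},E_{\theta^0},\ell_{\theta^0}$. Constants $c,C>0$ may depend on the list and on $A$. For $j\ge1$ put
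\[
N=4^j,\quad r=N^{-1/2},\quad \epsilon_j=r\sqrt j,\quad \kappa=N^{1/3},\quad K=\{M\le\kappa\},\quad \bar M=M{\bf 1}_K .
\]
The $j$-th block is the set of $n$ with $N/4<n\le N$. A statement holds \emph{eventually} if, almost surely, it holds for all large $j$ and all $n$ in the $j$-th block. By H-2, $P_\theta(K^c)\le CN^{-4/3}$ for all $\theta$. By the Borel--Cantelli lemma, eventually $Z_1,\dots,Z_N\in K$. On this event, moving $\theta$ by at most $N^{-2}$ changes $l_n(\theta)$ by at most $1$.

We use Ville's inequality in the following form: if $Ee^{g(Z)}\le e^b$, then
\begin{equation}\label{ville}
P\Big(\exists n:\ \sum_{i\le n}g(Z_i)\ge x+nb\Big)\le e^{-x}.
\end{equation}
Let $G_n(g)=\sum_{i\le n}(g(Z_i)-Eg)$. The next lemma holds under any $P_\theta$, with the corresponding centering and with constants independent of $\theta$.

\begin{lemma}\label{emp}
Let the functions $g_u$ be indexed by a subset of a ball of radius $Rr$, $R\ge1$, in a space of fixed dimension. Suppose that $|g_u-g_v|\le C_0\bar M|u-v|$, $|g_u|\le C_0Rr\bar M$ and $Eg_u^2\le\delta^2/N$. Then, for $x\ge x_0:=1+\log^+(R/\delta)$,
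\[
P\Big(\max_{n\le N}\sup_u|G_n(g_u)|>C(\delta\sqrt x+RN^{-1/6}x)\Big)\le Ce^{-x}.
\]
\end{lemma}
\paragraph*{Proof}
Let $S=\sup_u|G_N(g_u)|$, and let $b=C_0RN^{-1/6}$, which bounds $|g_u|$. The class $\{\sqrt Ng_u\}$ has bracketing numbers at most $(1+CR/t)^C$ at level $t$, so its bracketing integral up to $\delta$ is at most $J=C\delta\sqrt{x_0}$. The maximal inequality for bounded classes \cite[Lemma 19.36]{Vaart} gives $ES\le C(J+J^2b/\delta^2)\le C(\delta\sqrt{x_0}+bx_0)$. Talagrand's inequality \cite{Bousquet} gives $P(S>2ES+C(\delta\sqrt x+bx))\le e^{-x}$. Finally, partial sums of i.i.d.\ random vectors satisfy $P(\max_{n\le N}\|S_n\|>y)\le9P(\|S_N\|>y/30)$, by \cite{MS}. $\blacksquare$

\begin{lemma}\label{far}
Eventually, for all $\theta$ in all models,
\[
l_n(\theta)-l_n(\theta^0)\le Cj-Nh(\theta,\theta^0)^2/4,
\]
where $C$ does not depend on $\theta^0$.
\end{lemma}
\paragraph*{Proof}
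We have $Ee^{(\ell_\theta-\ell_0)/2}=1-h(\theta,\theta^0)^2/2\le e^{-h(\theta,\theta^0)^2/2}$. Let $\bar p=\max_m p_m$. Apply (\ref{ville}) with $x=(2\bar p+1)\log N$ at each point of $N^{-2}$-nets of the sets $\Theta_m$. There are at most $CN^{2\bar p}$ points, so the probabilities are summable in $j$. Passing from the nets to all $\theta$ changes both sides by a bounded amount. $\blacksquare$

\medskip
Part (i) follows, because $h(\cdot,\theta^0)$ is bounded away from zero on a model that does not contain $f_{\theta^0}$. The lemma also gives a constant $C_1$ such that, eventually,
\begin{equation}\label{C1}
h(\theta,\theta^0)>C_1\epsilon_j\quad\Longrightarrow\quad l_n(\theta)\le l_n(\theta^0).
\end{equation}
Now fix a model $m$, and put $p=p_m$ and $q=p-p^0$. Tile $\mathbb R^p$ by cubes of diameter $1/\kappa$, which we call \emph{coarse}.

\begin{lemma}\label{count}
For almost every $\theta^0\in A$ and all large $j$, at most $j^2\kappa^q$ coarse cubes contain a point $\theta\in\Theta_m$ with $h(\theta,\theta^0)\le1/\kappa$.
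\end{lemma}
\paragraph*{Proof}
At most $C\kappa^p$ cubes meet $\Theta_m$. The points $\theta^0\in A$ for which a given cube is counted form a set of diameter at most $C/\kappa$, by (\ref{bilip}). So the integral of the count over $A$ is at most $C\kappa^{p-p^0}$. We conclude by Markov's inequality and the Borel--Cantelli lemma. $\blacksquare$

\medskip
If $q<0$, the bound tends to zero, so $m$ does not contain $f_{\theta^0}$. It remains to prove (ii), and from now on $q\ge1$.

\subsection{The marginal likelihood of the true model}\label{marg}
Let $Q=|A|^{-1}\int_AP_u\,du$. Under $Q$, the first $n$ observations have density
\[
Q_n=|A|^{-1}\int_AL_n(u)\,du .
\]
We want the upper half of the Laplace approximation of $Q_n$, almost surely and with a bounded error. Differentiability at $\theta^0$ gives no rate for the remainder, so we use a quantitative substitute.

Multiplying $u\mapsto\sqrt{f_u}$ by a cutoff function gives a compactly supported Lipschitz map $\Phi:\mathbb R^{p^0}\to L^2(\mu)$, equal to $\sqrt{f_u}$ on the convex hull of $A$. For $k\ge0$ define
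\[
b_k(\theta)=2^k\sup\big\{\|\Phi(u)+\Phi(v)-2\Phi(\tfrac{u+v}2)\|:\ u,v\in B(\theta,2^{-k})\big\},
\]
and let $\nu=2p^0+2$.

\begin{lemma}\label{square}
For almost every $\theta$, $\sum_kb_k(\theta)^\nu<\infty$.
\end{lemma}
\paragraph*{Proof}
The function $\Psi(t,y)=\|\Phi(t+y)+\Phi(t-y)-2\Phi(t)\|$ is Lipschitz, and the $b_k$ are uniformly bounded. Let $\rho=2^{-k}$ and $b=b_k(\theta)$. Then $\Psi=b\rho$ at some point with $|t-\theta|\le\rho$ and $|y|\le\rho$. So $\Psi\ge b\rho/2$ on a ball of radius $cb\rho\le\rho$ around this point, and
\[
b^\nu\le C\rho^{-\nu}\int_{|t-\theta|\le2\rho}\int_{|y|\le2\rho}\Psi(t,y)^2\,dy\,dt .
\]
Integrate in $\theta$ and apply Plancherel's theorem in $t$, where the second difference has multiplier $2\cos(y^T\xi)-2$. This gives
\[
\int b_k(\theta)^\nu d\theta\le C\int\rho^{-2}\min(1,\rho|\xi|)^4\,\|\hat\Phi(\xi)\|^2d\xi .
\]
The sum over $k$ is at most $C\int|\xi|^2\|\hat\Phi(\xi)\|^2d\xi$. This is finite since $\Phi$ is Lipschitz with compact support. $\blacksquare$

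\begin{lemma}\label{laplace}
For almost every $\theta^0\in A$, eventually $Q_n\le Cn^{-p^0/2}e^{\hat l_n(m^0)}$.
\end{lemma}
\paragraph*{Proof}
Take $\theta^0$ as in Lemma \ref{square} and set
\[
\gamma_j=1/j+\max_{0\le k\le j}2^{-k}b_{j-k}(\theta^0).
\]
Then $\sum_j\gamma_j^\nu<\infty$. Let $R_j$ be the largest power of $2$ not exceeding $\gamma_j^{-1/4}$. Thus $R_j\to\infty$, $R_j\le j^{1/4}$, and the sequences $e^{-R_j}$ and $\exp(-\gamma_j^{-1/2})$ are summable.

\emph{Expansion.} For $u$ in the convex hull of $A$ with $|u-\theta^0|\le jr$, put $s_u=(\sqrt{f_u/f_{\theta^0}}-1){\bf 1}_K$. For large $j$ we have $|s_u-s_v|\le\bar M|u-v|$, and hence $|s_u|\le jr\bar M\le jN^{-1/6}$. Below, $\|\cdot\|$ is the norm of $L^2(P)$, and $o(1)$ terms are uniform in $u$ and $n$. We use three facts.
\begin{itemize}
\item $2Es_u+\|s_u\|^2=P_u(K)-P(K)=O(N^{-4/3})$.
\item $\sum_{i\le N}|s_u(Z_i)|^3\le(jr)^3\sum_{i\le N}M(Z_i)^3\to0$ almost surely.
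\item Eventually $|G_n(s_u^2)|\le Cj^{5/2}N^{-1/6}$. This is Lemma \ref{emp} for $g_u=s_u^2/(jN^{-1/6})$, with $R=x=j$ and $\delta=Cj$.
\end{itemize}
On $K$ we have $\ell_u-\ell_0=2s_u-s_u^2+O(|s_u|^3)$. So, eventually,
\begin{equation}\label{expand}
l_n(u)-l_n(\theta^0)=2G_n(s_u)-2n\|s_u\|^2+o(1).
\end{equation}
For $u,v\in A$, (\ref{bilip}) also gives $\|s_u-s_v\|^2\ge a^2|u-v|^2-CN^{-4/3}$.

\emph{Outside $B(\theta^0,R_jr)$.} For each power of two $R\in[R_j,2j]$, apply Lemma \ref{emp} to the $s_u$ with $|u-\theta^0|\le Rr$, taking $\delta=CR$ and $x=R$. It gives $|G_n(s_u)|\le CR^{3/2}$, with total failure probability at most $Ce^{-R_j}$. Since $R_j\to\infty$, the quadratic term in (\ref{expand}) dominates. Eventually,
\[
l_n(u)-l_n(\theta^0)\le-na^2|u-\theta^0|^2\qquad(u\in A,\ R_jr\le|u-\theta^0|\le jr).
\]
For $u\in A$ with $|u-\theta^0|>jr$, Lemma \ref{far} gives $l_n(u)-l_n(\theta^0)\le-cj^2$. These two regions contribute at most $Cn^{-p^0/2}L_n(\theta^0)$ to $Q_n$.

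\emph{Inside $B(\theta^0,R_jr)$.} For $u,v\in A\cap B(\theta^0,R_jr)$, put $w=(u+v)/2$ and $\Delta=s_u+s_v-2s_w$. With $R_j=2^k$,
\[
\|\Delta\|\le R_jr\,b_{j-k}(\theta^0)\le R_j^2\gamma_jr\le\gamma_j^{1/2}r .
\]
Hence $n\|s_w\|\|\Delta\|\le CR_j\gamma_j^{1/2}=o(1)$. Apply Lemma \ref{emp} to the functions $\Delta$, indexed by $(u,v)$, with $R=2R_j$, $\delta=\gamma_j^{1/2}$ and $x=\gamma_j^{-1/2}$. Eventually,
\[
|G_n(\Delta)|\le C(\gamma_j^{1/4}+j^{3/4}N^{-1/6})=o(1).
\]
By the parallelogram identity,
\[
\|s_u\|^2+\|s_v\|^2-2\|s_w\|^2\ge\tfrac12\|s_u-s_v\|^2-2\|s_w\|\|\Delta\| .
\]
So (\ref{expand}) yields $l_n(u)+l_n(v)-2l_n(w)\le1-na^2|u-v|^2$. Let $u$ maximize $l_n$ on $A\cap B(\theta^0,R_jr)$. Since $w\in\Theta_{m^0}$, we obtain
\[
2l_n(v)\le2\hat l_n(m^0)+1-na^2|u-v|^2 .
\]
Integrating $L_n(v)$ over $v$ completes the proof. $\blacksquare$

\subsection{The likelihood of a larger model}
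For $\theta\in\Theta_m$ let $D(\theta)=\min_{u\in A}h(\theta,u)$. We first show that a parameter very close to the small model cannot gain much.

\begin{lemma}\label{near}
There is $\eta\in(0,1)$ such that, for almost every $\theta^0\in A$, eventually
\[
l_n(\theta)\le\hat l_n(m^0)+\Big(\frac q3+\frac1{12}\Big)\log N+1
\]
for all $\theta$ in $U_j=\{\theta\in\Theta_m:\ h(\theta,\theta^0)\le C_1\epsilon_j,\ D(\theta)\le\eta\epsilon_j\}$.
\end{lemma}
\paragraph*{Proof}
The constants below do not depend on $\eta$. For $\theta\in U_j$ choose $u=u(\theta)\in A$ with $h(\theta,u)\le\eta\epsilon_j$. Then $h(u,\theta^0)\le C\epsilon_j$, so (\ref{bilip}) gives $|\ell_u-\ell_0|\le C\epsilon_j\kappa\le1$ on $K$, for large $j$.

By Lemma \ref{count}, at most $j^2N^{q/3}$ coarse cubes meet $U_j$. In each of them fix a point $t\in U_j$, and set $H=K\cap\{|\ell_t-\ell_0|>3\}$. For $\theta\in U_j$ in the same cube, $|\ell_\theta-\ell_t|\le1$ on $K$. Thus $|\ell_\theta-\ell_u|>1$ on $H$, and $|\ell_\theta-\ell_u|\le5$ on $K\setminus H$. The first inequality implies $f_\theta+f_u\le C(\sqrt{f_\theta}-\sqrt{f_u})^2$ on $H$, so
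\begin{equation}\label{H}
P_\theta(H)+P_u(H)\le C\eta^2\epsilon_j^2 .
\end{equation}
On $K$ we have $\ell_\theta-\ell_u\le g+g_\theta$, where
\[
g=(\ell_t-\ell_0+2){\bf 1}_H,\qquad g_\theta=(\ell_\theta-\ell_u){\bf 1}_{K\setminus H}.
\]

The function $g$ depends only on the cube. By (\ref{H}) for $\theta=t$, we have $Ee^g\le1+e^2P_t(H)\le\exp(C\eta^2\epsilon_j^2)$. By (\ref{ville}) and a union bound, eventually, for all these cubes,
\begin{equation}\label{g1}
\sum_{i\le n}g(Z_i)\le\Big(\frac q3+\frac1{48}\Big)\log N+C\eta^2j .
\end{equation}

On $K\setminus H$ the densities $f_\theta,f_u,f_{\theta^0}$ are comparable, so
\[
Eg_\theta^2+E_ug_\theta^2\le Ch(\theta,u)^2\le C\eta^2\epsilon_j^2 .
\]
Moreover $E_ug_\theta\le E_u(e^{g_\theta}-1)\le P_u(H)+P_u(K^c)$. By the Cauchy--Schwarz inequality,
\[
|Eg_\theta-E_ug_\theta|\le h(u,\theta^0)(2Eg_\theta^2+2E_ug_\theta^2)^{1/2}\le C\eta\epsilon_j^2 .
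\]
So $Eg_\theta\le C\eta\epsilon_j^2$ for large $j$. Fix $\lambda=48(2p+1)$. Since $|g_\theta|\le5$, it follows that $Ee^{\lambda g_\theta}\le\exp(C\eta\epsilon_j^2)$. Take an $N^{-2}$-net of $U_j$ with at most $CN^{2p}$ points, and apply (\ref{ville}) to $\lambda g_\theta$ with $x=(2p+1)\log N$. Eventually, at all points of the net,
\begin{equation}\label{g2}
\sum_{i\le n}g_\theta(Z_i)\le\frac1{48}\log N+C\eta j .
\end{equation}
Choose $\eta$ so that the last terms of (\ref{g1}) and (\ref{g2}) add up to at most $\frac1{24}\log N$. As $l_n(u)\le\hat l_n(m^0)$, the bound holds on the net without the term $1$, and hence on $U_j$. $\blacksquare$

\medskip
The remaining parameters lie in the shell
\[
S_j=\{\theta\in\Theta_m:\ \eta\epsilon_j<D(\theta)\le C_1\epsilon_j\},
\]
which does not depend on $\theta^0$.

\begin{lemma}\label{shell}
$Q$-almost surely, as $j\to\infty$,
\[
\max_{N/4<n\le N}\ \sup_{\theta\in S_j}\ \frac{L_n(\theta)}{N^{p/2}Q_n}\longrightarrow0 ,
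\]
where an empty supremum is zero.
\end{lemma}
\paragraph*{Proof}
Consider the dyadic cubes of side $r$ that meet $S_j$. Let $v_j$ be their total volume, so that there are $v_jN^{p/2}$ of them. Extend the Lipschitz function $D$ to a Lipschitz function on $\mathbb R^p$. Since $r=o(\epsilon_j)$, we have $\eta\epsilon_j/2\le D\le2C_1\epsilon_j$ on these cubes for large $j$. The sequence $\epsilon_j$ decreases geometrically, so each point of $\mathbb R^p$ is covered for a bounded number of values of $j$. All the cubes lie in a fixed bounded set. Therefore
\begin{equation}\label{vol}
\sum_jv_j<\infty .
\end{equation}

Let $\Gamma$ be the intersection of one such cube with $\Theta_m$, and fix $t\in\Gamma$. For $\theta\in\Gamma$ put $g_\theta=(\ell_\theta-\ell_t){\bf 1}_K$, and let
\[
V_n=\sup_{\theta\in\Gamma}\sum_{i\le n}g_\theta(Z_i),\qquad V=\max_{n\le N}V_n .
\]
We have $E_tg_\theta\le E_t(e^{g_\theta}-1)\le P_t(K^c)\le CN^{-4/3}$. Lemma \ref{emp} under $P_t$, with constant $R$ and $\delta$, gives $P_t(V>C+x/2)\le Ce^{-x}$ for large $j$. Hence $E_te^V\le C$.

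Fix $\alpha>0$. Let $\tau$ be the first $n$ in the block such that $Z_1,\dots,Z_n\in K$ and $\sup_\Gamma L_n>\alpha N^{p/2}Q_n$, with $\tau=\infty$ if there is none. On $\{\tau=n\}$ we have $Q_n\le\alpha^{-1}N^{-p/2}e^{V_n}L_n(t)$. Thus
\[
Q(\tau<\infty)=\sum_n\int_{\{\tau=n\}}Q_n\,d\mu^{\otimes n}\le\frac{E_te^V}{\alpha N^{p/2}}\le\frac C{\alpha N^{p/2}} .
\]
The sum over the cubes is at most $Cv_j/\alpha$. By (\ref{vol}) and the Borel--Cantelli lemma, the ratio in the statement is at most $\alpha$ for all large $j$. Since $\alpha$ is arbitrary, the lemma follows. $\blacksquare$

\paragraph*{End of the proof of Theorem \ref{main}}
An event of $Q$-probability one has $P_{\theta^0}$-probability one for almost every $\theta^0\in A$. Every $\theta\in\Theta_m$ satisfies $h(\theta,\theta^0)>C_1\epsilon_j$, or lies in $U_j$, or lies in $S_j$. In these three cases the ratio $L_n(\theta)/e^{\hat l_n(m^0)}$ is eventually bounded, uniformly in $\theta$, as follows:
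\begin{itemize}
\item by $1$, from (\ref{C1});
\item by $eN^{q/3+1/12}\le eN^{q/2-1/12}$, from Lemma \ref{near};
\item by $o(N^{p/2})\,N^{-p^0/2}$, from Lemmas \ref{shell} and \ref{laplace}.
\end{itemize}
Each bound is $o(n^{q/2})$, which proves (ii). $\blacksquare$

\subsection{Depth and widths of tanh networks}
\begin{corollary}\label{tanh}
Consider Gaussian regression with known variance and a finite list of fully connected tanh architectures, of arbitrary depths and widths, with $\Theta_m=[-B,B]^{p_m}$. Suppose that $X$ has a density and $E|X|^4<\infty$. For every $m^0$ and almost every $\theta^0\in\Theta_{m^0}$, almost surely $\hat m_n=m^0$ for all large $n$.
\end{corollary}
\paragraph*{Proof}
We use Fefferman's theorem \cite{Fefferman,FM}: each architecture $m$ has a null set ${\cal E}_m$ of weights such that two networks with weights outside these sets, computing the same function, have the same architecture and differ only by permutations and sign changes of units. (The theorem has a tanh at the output, which is immaterial as tanh is injective.) By analyticity, networks with the same density compute the same function.

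Let $k$ be the largest rank of the Jacobian of $\theta\mapsto(F_\theta(x_i))_{i\le p^0}$, over all $\theta$ and $x_i$. Suppose that $k<p^0$. Near a point of maximal rank, $k$ of the evaluations are part of a coordinate system, and by maximality $F_\theta$ depends on these $k$ coordinates only. By Fubini's theorem, some function is then computed by infinitely many weights outside ${\cal E}_{m^0}$, a contradiction. So $k=p^0$, and some Jacobian determinant is a nonzero analytic function of $\theta$. Hence almost every $\theta^0$ is regular.

Let $m\ne m^0$ have dimension $p^0$. If $\theta^0\in A\setminus{\cal E}_{m^0}$ and $f_{\theta^0}=f_\theta$ with $\theta\in\Theta_m$, then $\theta\in{\cal E}_m$. By (\ref{bilip}), the map $\theta\mapsto\theta^0$ is well defined and Lipschitz on the set of such $\theta$, so its image is a null set. Theorem \ref{main} applies. $\blacksquare$

\section{Minimality of the penalty}
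Fix $p^0\ge0$ and $q\ge1$. Let $U$ be uniform on $[-1,1]^{p^0}$, $X$ uniform on $[1,2]^q$ and $\varepsilon$ standard normal, all independent. We test a linear model against the addition of one hidden unit:
\[
m=0:\ \ Y=\beta^TU+\varepsilon,\qquad\qquad m=1:\ \ Y=\beta^TU+\phi(w^TX)+\varepsilon,
\]
with $\beta\in[-1,1]^{p^0}$ and $w\in[0,1]^q$. If $\phi$ is Lipschitz and $\phi(0)=0$, the models are nested, H-1 and H-2 hold, and every interior $\beta$ is regular in model $0$.

\begin{theorem}\label{min}
Let $(a_n)$ be nondecreasing, with $\liminf_n(a_n-\frac q2\log n)=-\infty$. There is a bounded Lipschitz function $\phi$ with $\phi(0)=0$ such that, for every interior parameter $\beta^0$ of model $0$, almost surely $\hat l_n(1)-\hat l_n(0)>a_n$ for infinitely many $n$.
\end{theorem}

Let us call a penalty ${\rm pen}_n(p)$ \emph{universal} if, for every list satisfying H-1 and H-2 and almost every regular true parameter, the selected model is almost surely, for large $n$, of minimal dimension among those containing the true density. Theorems \ref{main} and \ref{min} give the following characterization.

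\begin{corollary}
Suppose that, for all $p>p'$, the sequence ${\rm pen}_n(p)-{\rm pen}_n(p')$ is nondecreasing and $o(n)$. The penalty is universal if and only if, for all $p>p'$,
\[
{\rm pen}_n(p)-{\rm pen}_n(p')\ \ge\ \frac{p-p'}2\log n-O(1).
\]
\end{corollary}

\paragraph*{Remark}
Freeing the output weight of the hidden unit adds one parameter and can only increase $\hat l_n(1)$. A penalty of $c\log n$ per parameter then fails if $c(q+1)<q/2$. So, with free output weights too, no $c<1/2$ works in all input dimensions.

Theorem \ref{min} also shows that the null set in Theorem \ref{main} cannot be removed. Let $p>p^0\ge1$, and apply Theorem \ref{min} with no linear part, $q=p$ and $a_n=(\frac p2-\frac14)\log n$. Compare the resulting model $\phi(w^TX)$ with the linear model $\beta^TU$ of dimension $p^0$, at $\beta^0=0$. The linear model gains only $O(\log\log n)$ over the true density, so the BIC prefers the larger model infinitely often.

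\paragraph*{Proof of Theorem \ref{min}}
\emph{Construction.} For each $k\ge1$ put $s=8^{-k}$, and choose $N=N_k$ with $a_N+2\le q\log(s\sqrt N)$. This $N$ can be taken arbitrarily large; it need not be a power of $4$. Set
\[
W=[s,2s]^q\cap N^{-1/2}\mathbb Z^q,\qquad \Lambda=\log|W|,\qquad \rho=2\sqrt{\Lambda/N}.
\]
We take $N_k$ so large that $\Lambda\ge\max(a_N+1,k)$, $\rho\le s$ and $N\rho^3/s\le1/k$. Define
\[
\phi(u)=\sqrt2\,\rho\cos(u/\rho)\qquad\text{for }u\in[qs,4qs].
\]
Interpolate linearly between these disjoint intervals, put $\phi=0$ on $(-\infty,0]$, and let $\phi$ be constant to the right of the intervals. Since $\rho\le s$, $\phi$ is bounded and Lipschitz. Limits below are as $k\to\infty$, and constants do not depend on $k$.

For $w\in W$ let $g_w=\phi(w^TX)=\sqrt2\rho\cos(w^TX/\rho)$. The characteristic function of $X$ has modulus $\prod_l|\sin(\xi_l/2)/(\xi_l/2)|$. Let $\chi\in[0,1]$ be its value at $\xi=(w-w')/\rho$. Then
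\begin{equation}\label{cov}
Eg_w^2=\rho^2+O(\rho^3/s),\qquad Eg_wg_{w'}\le\chi\rho^2+O(\rho^3/s).
\end{equation}
The log-likelihood ratio of $(\beta^0,w)$ against the truth is
\[
S_n(w)=\sum_{i\le n}\big(\varepsilon_ig_w(X_i)-g_w(X_i)^2/2\big).
\]
Let $\tau_w$ be the first $n$ with $S_n(w)\ge\Lambda$, and let $B_w=\{N/4\le\tau_w\le N\}$.

\emph{First moment.} Under the law with parameter $(\beta^0,w)$, the increments of $S_n(w)$ have mean $\rho^2(1+o(1))/2$ and variance $O(\rho^2)$. By Kolmogorov's inequality, $S_n(w)=2\Lambda n/N+o_P(\Lambda)$ uniformly in $n\le N$. The largest increment is $O_P(\rho\sqrt{\log N})=o_P(1)$. So with probability tending to one, uniformly in $w$, the event $B_w$ occurs and $S_{\tau_w}(w)\le\Lambda+1$. Changing measure at time $\tau_w$ gives $P(B_w)\ge e^{-\Lambda}/3$ for large $k$. Hence $\sum_wP(B_w)\ge1/3$.

\emph{Second moment.} Put $\lambda=1/(1+\chi)$ and consider
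\[
\Xi_n=\exp\big(\lambda S_{n\wedge\tau_w}(w)+\lambda S_{n\wedge\tau_{w'}}(w')\big).
\]
While neither sum is stopped, (\ref{cov}) shows that the conditional mean of $\Xi_{n+1}/\Xi_n$ is
\[
E\exp\Big(\frac{\lambda^2}2(g_w+g_{w'})^2-\frac\lambda2(g_w^2+g_{w'}^2)\Big)\le1+C\rho^3/s .
\]
Afterwards it is at most $1$, because $\lambda\le1$. Thus $E\,\Xi_N\le2$ for large $k$, and
\[
P(B_w\cap B_{w'})\le2e^{-2\Lambda/(1+\chi)} .
\]
Write $z=\sqrt N(w'-w)\in\mathbb Z^q$. If $|z|\ge\Lambda^2$, then $\chi\le C\sqrt\Lambda/|z|\le1/\Lambda$, and the bound is at most $Ce^{-2\Lambda}$. For the other values of $z$ we use $1-\chi\ge c\min(1,|z|^2/\Lambda)$ and $2/(1+\chi)\ge1+(1-\chi)/2$. Therefore
\[
\sum_{w,w'}P(B_w\cap B_{w'})\le C+2\sum_{|z|<\Lambda^2}e^{-c\min(\Lambda,|z|^2)}\le C .
\]
By the Cauchy--Schwarz inequality, $P(\bigcup_wB_w)\ge c>0$.

\emph{Estimation of $\beta$.} Let $\hat\beta_n$ be the maximum likelihood estimator in model $0$. Evaluating model $1$ at $(\hat\beta_n,w)$ gives
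\[
\hat l_n(1)-\hat l_n(0)\ge S_n(w)-(\hat\beta_n-\beta^0)^T\sum_{i\le n}U_i\,g_w(X_i).
\]
With probability tending to one, for all $n\in[N/4,N]$ and $w\in W$, we have $|\hat\beta_n-\beta^0|\le N^{-1/2}\log N$ by the law of the iterated logarithm, and $|\sum_{i\le n}U_ig_w(X_i)|\le\rho\sqrt N\log N$ by Hoeffding's inequality. The last term is then at most $\rho\log^2N=o(1)$.

So, with probability at least $c-o(1)$, there is $n\in[N/4,N]$ such that
\[
\hat l_n(1)-\hat l_n(0)>\Lambda-1\ge a_N\ge a_n .
\]
Hence the inequality of the theorem holds infinitely often with probability at least $c$. This event is invariant under finite permutations of the sample, so it has probability one by the Hewitt--Savage law. $\blacksquare$

\section{Conclusion}
Consistency of the BIC does not require a tight likelihood ratio, or any knowledge of the singularities of the competing models. A Lipschitz parameterization is enough at almost every regular parameter, which justifies the criterion for deep networks with non-smooth transfer functions. In this generality the BIC cannot be lowered by more than a bounded amount. Unlike the statement of \cite{Ryn}, Theorem \ref{main} leaves out a null set of true parameters, and we have seen that this is unavoidable under our assumptions. We have also kept a finite list of models and compact parameter sets, and the theorem says nothing about a true network that is degenerate in its own architecture.

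\end{document}
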